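\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,url}

\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UIy}{UI(S;Y\backslash Z)}
\newcommand{\SK}{S_{\rightarrow}(S;Y|Z)}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE\bf Unique Information and One-Way Secret Keys:\\ A Proof by One Use of Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
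\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
Banerjee, Olbrich, Jost and Rauh showed that the minimum-synergy unique information bounds the one-way secret key rate of an i.i.d.\ source with finite alphabets. We derive their theorem directly from the definitions. We write down a random variable whose expectation is at most two and apply Jensen's inequality to it once. The argument needs no protocol monotones, continuity estimate or coding theorem, and it uses neither Fano's inequality nor the data processing inequality. It gives a bound at every blocklength and allows local randomness and weak secrecy. The same random variable shows that the rate bound survives fixed errors in agreement and in total variation secrecy, provided that their sum is less than one.
\end{abstract}

\section{Introduction}
Let $S$, $Y$ and $Z$ be jointly distributed finite random variables. An information decomposition~\cite{WB} asks how much of what $Y$ tells us about $S$ is unavailable from $Z$. The conditional mutual information $I(S;Y|Z)$ overstates this amount, because it also counts what $Y$ and $Z$ reveal only in combination. Bertschinger, Rauh, Olbrich, Jost and Ay~\cite{BROJA} remove the excess by minimizing $I(S;Y|Z)$ with the distributions of $(S,Y)$ and $(S,Z)$ held fixed. The minimum is the \emph{unique information} $\UIy$.

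A related question arises in cryptography~\cite{Maurer,AC}. Alice, Bob and Eve hold i.i.d.\ samples of $S$, $Y$ and $Z$, respectively. Alice sends one public message, after which she and Bob should share a key that is hidden from Eve. The best number of key bits per sample is the \emph{one-way secret key rate} $\SK$. Banerjee, Olbrich, Jost and Rauh~\cite[Theorem~37]{BOJR} connected the two questions by proving
\begin{align}\label{eq:main}
\SK\le\UIy.
\end{align}
A pair of erasure channels shows what the minimization achieves.

\begin{example}
Let $S$ be a fair bit. Bob's copy of it is erased with probability $\tfrac14$ and Eve's with probability $\tfrac12$. If the erasures are independent, then $I(S;Y|Z)=\tfrac38$. If instead Eve's copy is erased whenever Bob's is, then $I(S;Y|Z)=\tfrac14$. No other coupling gives less than $H(S|Z)-H(S|Y)=\tfrac14$, so $\UIy=\tfrac14$. A one-way protocol performs equally well on the two sources, since its reliability concerns only Alice and Bob and its secrecy concerns only Alice and Eve.
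\end{example}

The proof of~\eqref{eq:main} in~\cite{BOJR} appeals to a general theorem on protocol monotones~\cite{CEHHOR,MRW}. To apply it, one shows that $UI$ is normalized, monotone under local operations and under Alice's announcements, additive, and asymptotically continuous. The last property requires an iterative construction that repairs a signed coupling~\cite[Lemma~42]{BOJR}. The sequel~\cite{RBOJ} presents the result in the same way.

The shortest route that we can extract from the literature is different. The one-way rate depends only on the two pair marginals~\cite{AC}, and it is at most $I(S;Y|Z)$~\cite{Maurer,AC}. Both facts are recalled in~\cite[Section~III]{RBOJ}, and together they imply~\eqref{eq:main}. This leaves the work to the classical converse for secret key agreement. Even when that converse is cut down to a single message, it rests on Fano's inequality, the chain rule and two data processing steps (see Appendix~\ref{app:compare}).

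This note contributes the following:
\begin{itemize}
\item We prove~\eqref{eq:main} for all finite sources by evaluating one sum and using the concavity of the logarithm once. No lemma about entropy, mutual information or $UI$ is invoked. Theorem~\ref{thm:main} states the result, together with a bound at finite blocklength.
\item The same sum shows that the key length is at most $n\,\UIy+O(\sqrt n)$ when the error probability and the total variation distance from perfect secrecy add up to a fixed number less than one (Proposition~\ref{prop:strong}).
\end{itemize}

The ideas behind the sum have clear precedents. Passing to the least favorable coupling is Sato's argument~\cite{Sato}, which is also familiar from the wiretap channel~\cite{KW,LS}. Comparing the source with one in which $S$ and $Y$ are independent given $Z$ is the idea of the conditional independence testing bound of Tyagi and Watanabe~\cite{TW}. The weight that we put on decoding errors comes from the usual coding proof of Fano's inequality, and tail bounds on likelihood ratios are the standard tool of information spectrum converses~\cite{VH}. What we add is a single ratio that combines these ideas, so that none of the associated theorems has to be proved or cited. Both proofs are given in Appendix~\ref{app:proofs}.

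\section{Unique information and one-way protocols}
All alphabets are finite and all logarithms are binary. Fix a distribution $P$ of $(S,Y,Z)$ on $\Scal\times\Ycal\times\Zcal$. We make no assumption on its support.

\begin{definition}[\cite{BROJA}]\label{def:UI}
Let $\Delta_P$ be the set of distributions $Q$ on $\Scal\times\Ycal\times\Zcal$ with $Q_{SY}=P_{SY}$ and $Q_{SZ}=P_{SZ}$. The \emph{(minimum-synergy) unique information} is
\begin{align}\label{eq:UI}
\UIy=\min_{Q\in\Delta_P}I_Q(S;Y|Z),
\qquad\text{where}\quad
I_Q(S;Y|Z)=\E_Q\log\frac{Q(Y|S,Z)}{Q(Y|Z)}.
\end{align}
\end{definition}
The minimum is attained because the objective is continuous and $\Delta_P$ is compact.

Now let $(S^n,Y^n,Z^n)$ consist of $n$ independent samples from $P$. We write $\bs$, $\by$, $\bz$ for the values of these blocks.

\begin{definition}\label{def:protocol}
A \emph{one-way protocol} of blocklength $n$ consists of a key set $\Kcal$, a message set $\Ccal$, and two channels $\alpha(k,c|\bs)$ and $\beta(k'|\by,c)$. Alice applies $\alpha$ to $S^n$ and obtains her key $K\in\Kcal$ and the public message $C\in\Ccal$. Bob applies $\beta$ to $(Y^n,C)$ and obtains his key $K'\in\Kcal$. The \emph{key length}, \emph{error probability} and \emph{secrecy deficit} are
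\begin{align}\label{eq:params}
m=\log|\Kcal|,\qquad \epsilon=\Pr[K\ne K'],\qquad \delta=m-H(K|Z^n,C).
\end{align}
The \emph{one-way secret key rate} $\SK$ is the supremum of $\limsup_n m_n/n$ over all sequences of protocols, indexed by their blocklength, with $\epsilon_n\to0$ and $\delta_n/n\to0$.
\end{definition}

\begin{remark}
In~\cite{BOJR}, the channels $\alpha$ and $\beta$ are deterministic and $\delta_n\to0$ is required. Every such sequence of protocols is admitted by Definition~\ref{def:protocol}. An upper bound on our rate is therefore also an upper bound on theirs.
\end{remark}

\section{Bounding the key length by the unique information}
\subsection{$UI$ bounds the one-way secret key rate}
Our main statement is~\eqref{eq:main} with explicit error terms.

\begin{theorem}\label{thm:main}
For every source $P$ with finite alphabets, every one-way protocol of blocklength $n$ satisfies
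\begin{align}\label{eq:finite}
(1-\epsilon)\,m\le n\,\UIy+\delta+1.
\end{align}
Consequently, $\SK\le\UIy$.
\end{theorem}

The following picture motivates the proof but is not needed to check it. Replace $P$ by a minimizer $Q$ in~\eqref{eq:UI}, and let Eve forge a run of the protocol from her view $(Z^n,C)$. She passes her samples through $Q_{Y|Z}$ to imitate Bob's samples, and she runs Bob's decoder on the result. With probability about one half she declares the output to be Alice's key, and otherwise she picks another key at random. Finally she draws $S^n$ from its true conditional distribution given her view and that key. Up to a normalizing constant smaller than two, the variable $W$ in the proof is the likelihood ratio of the forged run to the true run. The expectations of the logarithms of its three factors supply the terms of~\eqref{eq:finite}.

\begin{remark}
The replacement of $P$ by $Q$ relies on Bob's silence. If $C$ depended on $Y^n$, then the distribution of $(Z^n,C,K)$ could change with the coupling. Indeed, there are sources with vanishing unique information and positive two-way secret key rate~\cite[Example~41]{BOJR}.
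\end{remark}

\subsection{Nonvanishing errors and a strong converse bound}
For fixed $\epsilon>0$, inequality~\eqref{eq:finite} loses a factor $1-\epsilon$ in the rate. When secrecy is measured in total variation, the loss can be avoided by applying Markov's inequality to $W$. Let $\tau$ be the total variation distance (half the $\ell_1$ distance) between the distributions of $(Z^n,C,K)$ and $(Z^n,C,U)$, where $U$ is uniform on $\Kcal$ and independent of $(Z^n,C)$.

\begin{proposition}\label{prop:strong}
Let $P$ have finite alphabets, let $Q$ attain the minimum in~\eqref{eq:UI}, and let $V$ be the variance of $\log\frac{Q(Y|S,Z)}{Q(Y|Z)}$ under $Q$. Every one-way protocol of blocklength $n$ with $\epsilon+\tau<1$ satisfies
\begin{align}\label{eq:strong}
m\le n\,\UIy+\sqrt{nV/\eta}+2\log(1/\eta)+1,
\qquad\text{where}\quad \eta=\tfrac14(1-\epsilon-\tau).
\end{align}
\end{proposition}
A bound of this form also follows by applying the conditional independence testing bound to $Q$; see~\cite[Theorem~3]{TW} and~\cite[Theorem~3]{HTW}. We include it because it takes only a few more lines once $W$ is available. It plays no part in the proof of Theorem~\ref{thm:main}.

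\section{Conclusion}
For finite sources, the unique information bounds the one-way secret key rate because a one-way protocol performs identically on all members of $\Delta_P$ and because a likelihood ratio has expectation at most one. The monotonicity, additivity and continuity properties used in~\cite{BOJR} are of interest for their own sake, but the bound does not depend on them. The minimization defining $UI$ is carried out once, for a single sample, and $UI$ never has to be evaluated on a block or on the output of a protocol.

\section*{APPENDIX}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}
\subsection{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q$ attain the minimum in~\eqref{eq:UI}, and run the protocol on $n$ independent samples from $Q$. The resulting joint distribution is
\begin{align*}
q(\bs,\by,\bz,c,k,k')=Q^n(\bs,\by,\bz)\,\alpha(k,c|\bs)\,\beta(k'|\by,c).
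\end{align*}
We also write $q$ for its marginals and conditionals, and we take all expectations under $q$. The distribution of $(K,K')$ involves $Q$ only through $Q_{SY}=P_{SY}$, and that of $(Z^n,C,K)$ only through $Q_{SZ}=P_{SZ}$. Hence $\epsilon$ and $\delta$ are the same as under $P$.

Put $r(k,k')=1$ if $k=k'$ and $r(k,k')=2^{-m}$ otherwise, so that $\sum_k r(k,k')\le2$. On the support of $q$, define
\begin{align}\label{eq:W}
W=\frac{q(Y^n|Z^n)}{q(Y^n|S^n,Z^n)}\cdot r(K,K')\cdot\frac{1}{q(K|Z^n,C)}.
\end{align}
In the next two sums we include all tuples with $q(\bz,c,k)>0$. This covers the support of $q$ and adds only nonnegative terms, so
\begin{align}
\E W&\le\sum_{\bs,\by,\bz,c,k,k'}\frac{q(\bs,\bz)\,\alpha(k,c|\bs)}{q(k|\bz,c)}\;q(\by|\bz)\,\beta(k'|\by,c)\,r(k,k')\notag\\
&=\sum_{\by,\bz,c,k,k'}q(\bz,c)\,q(\by|\bz)\,\beta(k'|\by,c)\,r(k,k')\;\le\;2.\label{eq:EW}
\end{align}
The equality uses $\sum_{\bs}q(\bs,\bz)\alpha(k,c|\bs)=q(\bz,c,k)$. For the last step, sum over $k$, $k'$, $\by$ and $(\bz,c)$, in this order.

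The first factor in~\eqref{eq:W} is $\prod_{i=1}^n Q(Y_i|Z_i)/Q(Y_i|S_i,Z_i)$. By the definitions~\eqref{eq:UI} and~\eqref{eq:params}, the logarithms of the three factors have expectations $-n\,\UIy$, $-\epsilon m$ and $m-\delta$. Jensen's inequality now gives
\begin{align*}
-n\,\UIy-\epsilon m+(m-\delta)=\E\log W\le\log\E W\le1,
\end{align*}
which is~\eqref{eq:finite}. For a sequence of protocols with $\epsilon_n\to0$ and $\delta_n/n\to0$, divide by $(1-\epsilon_n)n$ and let $n\to\infty$ to obtain $\limsup_n m_n/n\le\UIy$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strong}]
We keep $q$ and $W$ from the previous proof. Like $\delta$, the number $\tau$ is determined by the distribution of $(Z^n,C,K)$, so it is unchanged under $q$. The variable $J=\log\frac{q(Y^n|S^n,Z^n)}{q(Y^n|Z^n)}$ is a sum of $n$ i.i.d.\ terms, with total mean $n\,\UIy$ and total variance $nV$. We have
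\begin{align*}
\Pr[K\ne K']&=\epsilon, &
\Pr[W>2/\eta]&\le\eta,\\
\Pr\bigl[J>n\,\UIy+\sqrt{nV/\eta}\,\bigr]&\le\eta, &
\Pr\bigl[q(K|Z^n,C)>2^{-m}/\eta\bigr]&\le\eta+\tau.
\end{align*}
The bound on $W$ is Markov's inequality applied to~\eqref{eq:EW}, and the bound on $J$ is Chebyshev's inequality (it is trivial if $V=0$). For the last bound, note that for each $(\bz,c)$ at most $\eta2^m$ keys have conditional probability above $2^{-m}/\eta$. The independent uniform key $U$ is one of them with probability at most $\eta$, so $K$ is one of them with probability at most $\eta+\tau$.

The four bounds add up to $\epsilon+\tau+3\eta<1$. Some outcome in the support of $q$ therefore avoids all four events, and at that outcome
\begin{align*}
\frac2\eta\ge W=\frac{2^{-J}}{q(K|Z^n,C)}\ge\eta\,2^{m-J}.
\end{align*}
Thus $m\le J+2\log(1/\eta)+1$, and the bound on $J$ at the same outcome gives~\eqref{eq:strong}.
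\end{proof}

\subsection{The route through entropy inequalities}\label{app:compare}
For comparison, we record the shortest proof that we can assemble from earlier arguments. One could start from the single-letter formula of~\cite{AC} and use the identity~\cite[Eq.~(27)]{CFH}, but it is shorter to specialize the converse of~\cite{Maurer,AC} to one message. After the same replacement of $P$ by $Q$, that converse reads
\begin{align*}
H(K|Z^nC)&=H(K|Y^nZ^nC)+I(K;Y^n|Z^nC)\\
&\le H(K|K')+I(KC;Y^n|Z^n)\\
&\le 1+\epsilon m+I(S^n;Y^n|Z^n)=1+\epsilon m+n\,\UIy.
\end{align*}
We regard this argument as known, although we have not seen it written out for $UI$. It uses four inequalities:
\begin{enumerate}
\item data processing along the Markov chain $K-Y^nZ^nC-K'$;
\item the chain rule together with $I(C;Y^n|Z^n)\ge0$;
\item Fano's inequality;
\item conditional data processing along the Markov chain $KC-S^nZ^n-Y^n$.
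\end{enumerate}
For a reader who takes these for granted, the display is no longer than our proof. The simplification lies in what must be known or proved. Each of the four inequalities has a convexity argument of its own, and Appendix~\ref{app:proofs} replaces all four by the sum~\eqref{eq:EW} and one use of Jensen's inequality. That sum also controls the upper tail of $W$, which the entropy calculation does not, and this is why it yields Proposition~\ref{prop:strong} as well.

\begin{thebibliography}{99}
\bibitem{WB} P.~L. Williams and R.~D. Beer, ``Nonnegative decomposition of multivariate information,'' arXiv:1004.2515, 2010.

\bibitem{BROJA} N.~Bertschinger, J.~Rauh, E.~Olbrich, J.~Jost, and N.~Ay, ``Quantifying unique information,'' \emph{Entropy}, vol.~16, no.~4, pp.~2161--2183, 2014.

\bibitem{Maurer} U.~M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, pp.~733--742, 1993.

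\bibitem{AC} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography. I. Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~4, pp.~1121--1132, 1993.

\bibitem{BOJR} P.~K. Banerjee, E.~Olbrich, J.~Jost, and J.~Rauh, ``Unique informations and deficiencies,'' in \emph{Proc. 56th Allerton Conference}, 2018, pp.~32--38. Corrected version: arXiv:1807.05103.

\bibitem{CEHHOR} M.~Christandl, A.~Ekert, M.~Horodecki, P.~Horodecki, J.~Oppenheim, and R.~Renner, ``Unifying classical and quantum key distillation,'' in \emph{Theory of Cryptography Conference}. Springer, 2007, pp.~456--478.

\bibitem{MRW} U.~Maurer, R.~Renner, and S.~Wolf, ``Unbreakable keys from random noise,'' in \emph{Security with Noisy Data}. Springer, 2007, pp.~21--44.

\bibitem{RBOJ} J.~Rauh, P.~K. Banerjee, E.~Olbrich, and J.~Jost, ``Unique information and secret key decompositions,'' arXiv:1901.08007, 2019.

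\bibitem{Sato} H.~Sato, ``An outer bound to the capacity region of broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, pp.~374--377, 1978.

\bibitem{KW} A.~Khisti and G.~W. Wornell, ``Secure transmission with multiple antennas---Part II: The MIMOME wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~11, pp.~5515--5532, 2010.

\bibitem{LS} T.~Liu and S.~Shamai (Shitz), ``A note on the secrecy capacity of the multi-antenna wiretap channel,'' arXiv:0710.4105, 2007.

\bibitem{TW} H.~Tyagi and S.~Watanabe, ``Converses for secret key agreement and secure computing,'' arXiv:1404.5715, 2014.

\bibitem{VH} S.~Verd\'u and T.~S. Han, ``A general formula for channel capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~4, pp.~1147--1157, 1994.

\bibitem{HTW} M.~Hayashi, H.~Tyagi, and S.~Watanabe, ``Secret key agreement: General capacity and second-order asymptotics,'' arXiv:1411.0735, 2014.

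\bibitem{CFH} E.~Chitambar, B.~Fortescue, and M.-H. Hsieh, ``Distributions attaining secret key at a rate of the conditional mutual information,'' arXiv:1502.04430, 2015.
\end{thebibliography}

\end{document}
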